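\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,geometry,enumerate,mathpazo}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\emph{#1.} }{\hfill$\square$\par\medskip}

\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\oP}{\overline{P}}
\newcommand{\oR}{\overline{R}}

\begin{document}

\title{A short proof of the isomorphism between a many-to-one market with path-independent choice functions and its associated one-to-one market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

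\begin{abstract}
Neme and Oviedo split each firm of a finite many-to-one market with path-independent choice functions into copies with linear preferences. Their main theorem is that the stable matchings of the original market are in bijection with the stable* matchings of the market of copies. We give a short proof, valid for every Aizerman-Malishevski decomposition. We define two maps, $T$ and $B$, and show that stability is the equation $TB\mu=\mu$ and stability* is the equation $BT\lambda=\lambda$. The bijection follows at once. In the definition of a blocking* pair, we compare a worker only with workers other than herself, in agreement with Neme and Oviedo's inverse map and example. Their printed definition omits this proviso. We show that the bijection can fail without it, and we determine exactly when.
\end{abstract}

\section{Introduction}

A standard way to study a many-to-one market is to replace each firm by several agents who hire at most one worker each. When firms are only assumed to have path-independent choice functions, the theorem of \citet{AM} supplies such agents: the firm's choice from any set consists of the top elements of finitely many linear orders. \citet{NO} turn each of these orders into a copy of the firm, and introduce a solution concept for the resulting one-to-one market, called \emph{stability*}. Their main result (their Theorem 3) is that merging the copies of each firm is an isomorphism, meaning a bijection, from the stable* matchings onto the stable matchings.

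Their proof, which is the only one we know, treats the two directions separately. In each direction it checks that the image is a matching and then excludes the possible blocks by contradiction, for a total of four claims and seven blocking cases. It leaves to the reader the check that the two maps are mutually inverse.

We replace this analysis by one observation. Given a many-to-one matching, say that a copy is \emph{open} to a worker if it finds her acceptable and ranks no employee of its firm above her. Let $B$ send each worker to her favorite open copy, or leave her unmatched if she prefers that, and let $T$ merge the copies of each firm. Then
\[
\mu \text{ is stable} \iff TB\mu=\mu,
\qquad\qquad
\lambda \text{ is stable*} \iff BT\lambda=\lambda .
\]
Each equivalence is read off the definitions in one paragraph. For any two maps $T$ and $B$, the fixed points of $BT$ and of $TB$ correspond to each other under $T$ and $B$. So we obtain both directions, and the fact that they are inverse, in a single step. The proof uses no algorithm and no result from matching theory.

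One point of the statement needs care. In the printed definition of \citet{NO}, a copy blocks* with a worker only if it \emph{strictly} prefers her to the partner of every copy of its firm. If she already works for that firm, she is then required to be better than herself. Taken literally, this makes the theorem false (Example~\ref{ex}). We leave the worker herself out of the comparison, which is the reading that agrees with their inverse map and with the stable* matchings listed in their example. Nothing is lost in this way: in every market where the literal statement is true, the two readings give the same set of matchings (Proposition~\ref{prop}).

The splitting of agents has a long history. For responsive preferences it gives the classical correspondence with the marriage market \citep[see][]{RS}. \citet{CY} use the Aizerman-Malishevski decomposition to study deferred acceptance. \citet{DK} use it to split the agents of a contract network. They keep ordinary stability, allow indifference among copies, and obtain a surjection between the stable sets. \citet{D} obtains a bijection when the agents being split have sequential choice functions.

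The ingredients of our proof are also known. Fixed-point descriptions of stability appear in \citet{A} and \citet{EO}. In particular, our first equivalence is in essence the workers' half of the operator of \citet{EO}, and we prove it again here. Open copies are analogous to affordable colleges in the cutoff model of \citet{AL}. The fact that choosing among copies projects to choosing among the original agents is used by \citet{D}. The exchange of $BT$ and $TB$ is the elementary idea behind the rolling rule of fixed-point calculus \citep[see][]{DP}. What we add is that stability* is the fixed-point condition for the same two maps as stability, composed in the opposite order.

Section~\ref{sec:prel} describes the two markets. Section~\ref{sec:res} proves the isomorphism and then settles the literal reading. Section~\ref{sec:final} closes with some remarks.

\section{Preliminaries}\label{sec:prel}

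We recall the original market in Subsection~\ref{sub:many} and the market of copies in Subsection~\ref{sub:one}. Throughout, $P$ denotes a strict linear order and $R$ the corresponding weak order, so $xRy$ means $xPy$ or $x=y$. The symbol $\emptyset$ stands for being unmatched.

\subsection{The many-to-one market}\label{sub:many}

A \textbf{many-to-one market} $\M$ has a finite set of firms $\Phi=\{\varphi_1,\dots,\varphi_n\}$ and a finite set of workers $\W$. Worker $w$ has a linear order $P_w$ on $\Phi\cup\{\emptyset\}$. Firm $\varphi_i$ has a choice function $C_i$, which selects a subset $C_i(S)\subseteq S$ from each $S\subseteq\W$. We assume that $C_i$ is \textbf{path-independent}: $C_i(S\cup S')=C_i(C_i(S)\cup S')$ for all $S,S'\subseteq\W$.

A \textbf{matching} is a map $\mu:\W\to\Phi\cup\{\emptyset\}$, and we write $\mu(\varphi_i)=\{w:\mu(w)=\varphi_i\}$. It is \textbf{blocked}
\begin{itemize}
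\item by a worker $w$, if $\emptyset\,P_w\,\mu(w)$;
\item by a firm $\varphi_i$, if $C_i(\mu(\varphi_i))\neq\mu(\varphi_i)$;
\item by a pair $(w,\varphi_i)$, if $\varphi_i\,P_w\,\mu(w)$ and $w\in C_i(\mu(\varphi_i)\cup\{w\})$.
\end{itemize}
A matching with no block is \textbf{stable}, and $S(\M)$ is the set of stable matchings.

\subsection{The associated one-to-one market}\label{sub:one}

An \textbf{Aizerman-Malishevski decomposition} of $C_i$ is a finite family $(P_{ij})_{j\in J_i}$ of linear orders on $\W\cup\{\emptyset\}$ such that, for all $w\in\W$ and $S\subseteq\W$,
\begin{equation}\label{AM}
w\in C_i(S)\iff w \text{ is the $P_{ij}$-best element of } S\cup\{\emptyset\}\text{ for some } j\in J_i .
\end{equation}
Orders on $\W$ alone are the special case in which $\emptyset$ is ranked last. Every path-independent choice function has such a decomposition \citep{AM,CY}. Fix an arbitrary one for each firm.

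For each $j\in J_i$, create a \textbf{firm-copy} $f_{ij}$ with preference $P_{ij}$, and let $\F$ be the set of all copies. Put $\pi(f_{ij})=\varphi_i$ and $\pi(\emptyset)=\emptyset$. Each worker $w$ receives a linear order $\oP_w$ on $\F\cup\{\emptyset\}$ such that
\begin{equation}\label{pref}
\pi(x)\,P_w\,\pi(y)\quad\text{implies}\quad x\,\oP_w\,y .
\end{equation}
This defines the \textbf{associated market} $M$.\footnote{\citet{NO} require in addition that workers rank the copies of a firm by increasing index. We allow this but do not need it. They state \eqref{pref} for firms, and use it for $\emptyset$ as well in their proof.}

An \textbf{assignment} is any map $\lambda:\W\to\F\cup\{\emptyset\}$. It is a \textbf{one-to-one matching} if no copy receives two workers. In that case $\lambda(f)$ denotes the worker assigned to $f$, or $\emptyset$ if there is none.

\begin{definition}\label{def:ind}
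Let $\lambda$ be a one-to-one matching. A worker $w$ \textbf{blocks*} $\lambda$ if $\emptyset\,\oP_w\,\lambda(w)$. A copy $f_{ij}$ \textbf{blocks*} $\lambda$ if it has a partner $w$, and either $\emptyset\,P_{ij}\,w$ or $\lambda(f_{ij'})\,P_{ij}\,w$ for some $j'\in J_i$.
\end{definition}

\begin{definition}\label{def:pair}
A pair $(f_{ij},w)$ \textbf{blocks*} a one-to-one matching $\lambda$ if
\begin{enumerate}[(i)]
\item $f_{ij}\,\oP_w\,\lambda(w)$, and
\item $w\,R_{ij}\,\lambda(f_{ij'})$ for every $j'\in J_i$.
\end{enumerate}
\end{definition}

A one-to-one matching that no worker, copy or pair blocks* is \textbf{stable*}, and $S^*(M)$ is the set of these matchings.

Condition (ii) says that $f_{ij}$ strictly prefers $w$ to each $\lambda(f_{ij'})$ other than $w$ herself. The printed definition of \citet{NO} has $P_{ij}$ in place of $R_{ij}$. Let $S^\circ(M)$ be the set obtained from that literal version. The next example shows why it cannot be used in the theorem.

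\begin{example}\label{ex}
There is one firm, with $C_1(S)=S$ for all $S$, and there are three workers, all of whom find it acceptable. The only stable matching $\mu$ employs all three. The decomposition procedure described in \citet{NO} yields all six orders, with $\emptyset$ last:
\begin{align*}
P_{11}&:w_1,w_2,w_3 & P_{13}&:w_2,w_1,w_3 & P_{15}&:w_3,w_1,w_2\\
P_{12}&:w_1,w_3,w_2 & P_{14}&:w_2,w_3,w_1 & P_{16}&:w_3,w_2,w_1.
\end{align*}
Workers rank the copies by increasing index. Assign each worker to either of the two copies that rank her first. No worker or copy blocks*. No pair blocks* in the literal sense either, since that would require $w\,P_{1j}\,w$. Hence $S^\circ(M)$ has at least eight elements, while $S(\M)$ has one. \hfill$\Diamond$
\end{example}

\section{Results on stable* matchings}\label{sec:res}

Subsection~\ref{sub:iso} contains the complete proof of the isomorphism. Subsection~\ref{sub:lit} describes $S^\circ(M)$, and is not needed for that proof.

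\subsection{The isomorphism}\label{sub:iso}

Given a matching $\mu$ of $\M$, say that $f_{ij}$ is \textbf{open} to $w$ if
\[
w\,R_{ij}\,v\quad\text{for every } v\in\mu(\varphi_i)\cup\{\emptyset\}.
\]
Let $A_w(\mu)$ consist of $\emptyset$ and the copies open to $w$. Define a map $T$ from assignments to matchings of $\M$, and a map $B$ in the other direction, by
\[
(T\lambda)(w)=\pi(\lambda(w)),
\qquad
(B\mu)(w)=\text{the $\oP_w$-best element of } A_w(\mu).
\]

\begin{theorem}\label{thm}
For every Aizerman-Malishevski decomposition, with blocking* pairs as in Definition~\ref{def:pair}, the map $T$ is a bijection from $S^*(M)$ onto $S(\M)$, and $B$ is its inverse.
\end{theorem}

\begin{proof}
We express each notion of stability as an equation.

\begin{claim}\label{c1}
A matching $\mu$ is stable if and only if $TB\mu=\mu$.
\end{claim}

By \eqref{AM}, the set $\pi(A_w(\mu))$ consists of $\emptyset$ and the firms $\varphi_i$ with $w\in C_i(\mu(\varphi_i)\cup\{w\})$. So no firm blocks $\mu$ exactly when $\mu(w)\in\pi(A_w(\mu))$ for all $w$. No worker or pair blocks $\mu$ exactly when no $w$ prefers an element of $\pi(A_w(\mu))$ to $\mu(w)$. Thus $\mu$ is stable if and only if each $\mu(w)$ is the $P_w$-best element of $\pi(A_w(\mu))$. By \eqref{pref}, that element is $\pi((B\mu)(w))$.

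\begin{claim}\label{c2}
An assignment $\lambda$ is a stable* matching if and only if $BT\lambda=\lambda$.
\end{claim}

Let $\mu=T\lambda$. The condition
\begin{equation}\label{open}
\lambda(w)\in A_w(\mu)\quad\text{for all } w
\end{equation}
says that any worker assigned to a copy $f_{ij}$ is the $P_{ij}$-best element of $\mu(\varphi_i)\cup\{\emptyset\}$. Best elements are unique, so \eqref{open} holds exactly when $\lambda$ is one-to-one and no copy blocks* it. Suppose that it holds. Then $\lambda(f_{ij})\,R_{ij}\,\emptyset$, so condition (ii) of Definition~\ref{def:pair} says precisely that $f_{ij}\in A_w(\mu)$. Hence no worker or pair blocks* $\lambda$ exactly when no $w$ prefers an element of $A_w(\mu)$ to $\lambda(w)$. Thus $\lambda$ is a stable* matching if and only if each $\lambda(w)$ is the $\oP_w$-best element of $A_w(\mu)$.

\medskip
By the two claims, the equations
\[
\mu=T\lambda\quad\text{and}\quad\lambda=B\mu
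\]
hold together if and only if $\lambda\in S^*(M)$ and $\mu=T\lambda$, and also if and only if $\mu\in S(\M)$ and $\lambda=B\mu$. Therefore $T$ and $B$ are mutually inverse maps between $S^*(M)$ and $S(\M)$.
\end{proof}

\begin{remark}
Suppose that workers rank the copies of each firm by increasing index, and let $\mu$ be stable. Then $B$ sends a worker $w\in\mu(\varphi_i)$ to the first copy of $\varphi_i$ that ranks her best in $\mu(\varphi_i)\cup\{\emptyset\}$. So the bijection of Theorem~\ref{thm} is the one proposed by \citet{NO}. The four stable* matchings listed in their Example~1 are the images under $B$ of its four stable matchings.
\end{remark}

\noindent\textbf{Example~\ref{ex} (continued)} \textit{At the stable matching $\mu$,
\[
A_{w_1}(\mu)=\{f_{11},f_{12},\emptyset\},\quad
A_{w_2}(\mu)=\{f_{13},f_{14},\emptyset\},\quad
A_{w_3}(\mu)=\{f_{15},f_{16},\emptyset\}.
\]
The only stable* matching is therefore $B\mu$, which assigns $w_1,w_2,w_3$ to $f_{11},f_{13},f_{15}$, respectively. At the empty matching, by contrast, $B$ sends all three workers to $f_{11}$. This is why we work with arbitrary assignments.} \hfill$\Diamond$

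\medskip
In their final remarks, \citet{NO} also note that the bijection respects the workers' order. This follows by comparing open copies.

\begin{corollary}\label{cor}
Let $\mu,\mu'\in S(\M)$. Then $\mu(w)\,R_w\,\mu'(w)$ for all $w$ if and only if $(B\mu)(w)\,\oR_w\,(B\mu')(w)$ for all $w$.
\end{corollary}

\begin{proof}
The ``if'' part follows from \eqref{pref} and Claim~\ref{c1}. For the converse, it suffices to show that $A_w(\mu')\subseteq A_w(\mu)$ for every $w$. Suppose that $f_{ij}$ is open to $w$ at $\mu'$ but not at $\mu$. Then some $v\in\mu(\varphi_i)$ satisfies $v\,P_{ij}\,w$, so $P_{ij}$ ranks $v$ strictly above every element of $\mu'(\varphi_i)\cup\{\emptyset\}$. Hence $\mu'(v)\neq\varphi_i$, and $v\in C_i(\mu'(\varphi_i)\cup\{v\})$ by \eqref{AM}. Since $\varphi_i=\mu(v)\,R_v\,\mu'(v)$, the pair $(v,\varphi_i)$ blocks $\mu'$, a contradiction.
\end{proof}

\subsection{The literal definition}\label{sub:lit}

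The literal definition discards exactly those blocking* pairs $(f_{ij},w)$ in which $w$ already works for a copy of $\varphi_i$. It therefore leaves each worker free to occupy any open copy of her employer. For a stable matching $\mu$, put
\[
N(\mu)=\prod_{w\in\W}\bigl|\{x\in A_w(\mu):\pi(x)=\mu(w)\}\bigr| .
\]
Each factor is positive, by Claim~\ref{c1}.

\begin{proposition}\label{prop}
The map $T$ sends $S^\circ(M)$ onto $S(\M)$, and each stable $\mu$ has exactly $N(\mu)$ preimages in $S^\circ(M)$. In particular, $S^\circ(M)$ is in bijection with $S(\M)$ if and only if $N(\mu)=1$ for every stable $\mu$, and in that case $S^\circ(M)=S^*(M)$.
\end{proposition}

\begin{proof}
Let $\lambda$ be an assignment and $\mu=T\lambda$. As in Claim~\ref{c2}, $\lambda\in S^\circ(M)$ if and only if \eqref{open} holds and there are no $w$ and $x\in A_w(\mu)$ with $x\,\oP_w\,\lambda(w)$ and $\pi(x)\neq\mu(w)$. By \eqref{pref}, these last two conditions together mean $\pi(x)\,P_w\,\mu(w)$. Moreover, \eqref{open} gives $\mu(w)\in\pi(A_w(\mu))$ for all $w$. By the proof of Claim~\ref{c1}, it follows that $\lambda\in S^\circ(M)$ if and only if \eqref{open} holds and $\mu$ is stable.

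For a fixed stable $\mu$, exactly $N(\mu)\geq1$ assignments satisfy \eqref{open} and $T\lambda=\mu$. This proves the count and the criterion for a bijection. The last assertion follows because $S^*(M)\subseteq S^\circ(M)$ and $|S^*(M)|=|S(\M)|$.
\end{proof}

In Example~\ref{ex}, $N(\mu)=2^3=8$. In Example~1 of \citet{NO}, the firm-optimal stable matching alone has $3^4=81$ preimages in $S^\circ(M)$.

\section{Final remarks}\label{sec:final}

The proof of Theorem~\ref{thm} uses only two properties of the associated market, and uses each once. Property \eqref{AM} says that a firm wants a worker exactly when one of its copies is open to her. Property \eqref{pref} says that her best option among the copies projects to her best option among the firms. Both are used in Claim~\ref{c1}, while Claim~\ref{c2} only restates the definition of stability*.

It follows that the way workers rank the copies of a single firm is immaterial, and may differ from one worker to another. That ranking only selects one of the $N(\mu)$ ways of placing the workers of a stable matching $\mu$ in open copies of their employers. Finally, Theorem~\ref{thm} and Corollary~\ref{cor} show that all the associated markets of $\M$, whatever the decomposition, have sets of stable* matchings that are isomorphic under the workers' order.

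\end{document}
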